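# Passivity-Based Acceleration of Primal-Dual Dynamics without Spectral Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated primal-dual methods are tuned either with the spectrum of the constraints or with tests that involve all variables at once. In this paper we show that neither is needed. We replace each multiplier integrator by a double integrator whose phase lead comes from one integrator projected onto a sector. This compensator is diagonal and time-invariant. A passivity argument proves the rate $O(1/k^2)$ for general convex programs under Slater's condition, and the accelerated exponential rate when the dual function grows quadratically. On a network with spectral gap $\gamma$ and cost condition number $\kappa$, the dynamics attain the optimal communication complexity $O(\sqrt{\kappa/\gamma}\,\log(1/\varepsilon))$ for all $\varepsilon$ at once, although no agent knows $\gamma$ or the size of the network. They track drifting costs with the same time constant. We also prove that no linear scheme, even a time-varying one, has this rate without spectral information.

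**Key words:** Primal-dual dynamics; Convex optimization; Passivity; Distributed optimization; Acceleration; Hysteresis.

## 1 Introduction

Primal-dual dynamics [1] solve a convex program by feeding the constraint residuals back through integrators. For a separable problem, each integrator can be placed at one node or link of a network, and no coordinator is needed. Since the dynamics contain no clock, they keep following the solution when the data change.

Passivity explains much of their flexibility [2,3]. Yamashita, Hatanaka, Yamauchi and Fujita [4] replace the integrators by diagonal passive compensators, using projected integrators for the inequality constraints. They prove that phase lead removes the need for strict convexity, and they identify augmented Lagrangian dynamics as particular lead compensators. Their simulations suggest that additional zeros also speed up convergence. This raises the question of how fast a diagonal, time-invariant compensator can be.

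The benchmark is known. For smooth, strongly convex costs on a network, the optimal number of gossip rounds is of order $\sqrt{\kappa/\gamma}\log(1/\varepsilon)$ [5]. The methods that attain it use a lower bound on $\gamma$ [5,6,7]. Even for averaging, the linear-time protocol of [8] needs the number of agents up to a constant factor. A method with network-independent step sizes has complexity $(\kappa+1/\gamma)\log(1/\varepsilon)$ [9], and recent adaptive methods [10,11] dispense with global constants but are not accelerated. Centralized algorithms adapt to unknown conditioning by restarts, which require either global norms or inner products [12,13] or a search with logarithmic overhead [14]. Reset-based optimization dynamics use similar global tests [15].

In this paper we pursue the phase lead hypothesis of [4] with a nonlinear element. Nonlinear elements have long been known to give phase lead or damping independently of frequency. Examples are Clegg's integrator [16], sector-projected integrators [17], Reid's damper [18], and the hysteresis operators studied by Krejčí [19]. Our element belongs to this family. We prove that independent scalar copies of it damp an arbitrarily coupled convex problem at the accelerated rate, with constants independent of the dimension.

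There are two main results.

(i) We construct a diagonal, time-invariant multiplier compensator with Nesterov-type rates. It uses no growth constant, and it needs the primal subproblem solved only to a fixed relative accuracy (Theorem 1).

(ii) We obtain the optimal rate for distributed optimization without information on the network, with a corresponding tracking bound (Theorem 2, Corollaries 3 and 4). To our knowledge, earlier methods with this rate need the spectral gap or network-wide coordination.

Two further results complement them.

(iii) Strongly convex functions can be minimized in $O(\sqrt\kappa\log(1/\varepsilon))$ gradient steps without inner products, function values, restarts or the strong convexity constant (Corollary 2).

(iv) Nonlinearity is necessary for the rate in (ii) (Proposition 1).

## 2 Preliminaries

We work in discrete time, so that rates count operations. The norm $\|\cdot\|$ is Euclidean. The maximum and the median $\operatorname{med}$ of vectors are taken componentwise. The letter $C$ denotes an absolute constant whose value may change between occurrences.

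**Definition 1.** A system with input $y_k$ and output $z_k$ is *passive* if there is a storage function $S_k\ge0$ with $S_k-S_{k-1}\le y_k^\top z_k$. Additional negative or positive terms on the right are called an *excess* or a *shortage* of passivity, respectively.

**Definition 2.** A convex function $F$ is *$\alpha$-strongly convex* if $F-\frac\alpha2\|\cdot\|^2$ is convex, and *$L$-smooth* if $\nabla F$ is $L$-Lipschitz.

If $\hat x$ minimizes $F$, these properties give, respectively,
$$
F(x)-F(\hat x)\ge\frac\alpha2\|x-\hat x\|^2,\qquad F(x)-F(\hat x)\ge\frac1{2L}\|\nabla F(x)\|^2. \tag{1}
$$

We consider the problem
$$
\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad g(x)\le0,\quad Ax=b, \tag{2}
$$
where $g:\mathbb R^n\to\mathbb R^m$ and $A\in\mathbb R^{r\times n}$. Write $\nu=(\mu,\lambda)\in\mathbb R^r\times\mathbb R^m$ for the multipliers. For $\rho>0$, the residual, the augmented Lagrangian and the dual function are
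$$
w(x,\nu)=\big(Ax-b,\ \max\{g(x),-\lambda/\rho\}\big),
$$
$$
\mathcal L(x,\nu)=f(x)+\nu^\top w(x,\nu)+\frac\rho2\|w(x,\nu)\|^2,\qquad D(\nu)=\inf_x\mathcal L(x,\nu).
$$
No sign is imposed on $\lambda$. The vector $w(x,\nu)$ minimizes $\nu^\top w+\frac\rho2\|w\|^2$ over all $w=(Ax-b,s)$ with $s\ge g(x)$. Hence, for all $x,\nu,\nu'$,
$$
D(\nu')\le\mathcal L(x,\nu')\le\mathcal L(x,\nu)+w(x,\nu)^\top(\nu'-\nu). \tag{3}
$$
All residuals of a feasible problem lie in $\mathcal V=\operatorname{range}(A)\times\mathbb R^m$. Let $\Pi$ be the orthogonal projection onto $\mathcal V$.

## 3 Accelerated primal-dual dynamics and passivity

The following assumption is in force from now on.

**Assumption 1.** The functions $f,g_1,\dots,g_m$ are finite and convex. Problem (2) has a solution $x^*$, with value $f^*$. Some $\bar x$ satisfies $A\bar x=b$ and $g(\bar x)<0$. Finally, $\mathcal V\ne\{0\}$.

### 3.1 Multiplier dynamics with linear compensators

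Let $G(\nu)=f^*-D(\nu)$. We describe the conditioning of the problem by
$$
R(e)=\operatorname{diam}\{\Pi\nu:\ G(\nu)\le e\}.
$$

**Fact 1.**

- The function $D$ is finite and concave, and $\nabla D$ is $1/\rho$-Lipschitz. Its maximum is $f^*$, attained exactly at the KKT multipliers $\nu^*$.
- For all $e\ge0$, we have $\sqrt{8\rho e}\le R(e)<\infty$.

The first item is classical, since $D$ is the Moreau envelope of the ordinary dual function [20]. It implies $G(\nu^*+v)\le\|v\|^2/(2\rho)$, which gives the lower bound on $R$. For finiteness, Slater's condition shows that every sufficiently small $w\in\mathcal V$ equals $(Ax-b,s)$ for some $x$ near $\bar x$ and some $s\ge g(x)$. Thus $D(\nu)\le c_1-c_2\|\Pi\nu\|$ with $c_2>0$.

The following example motivates our design. Minimize $x^2/2$ subject to $ax=0$, with $a>0$ small. If $x$ minimizes the ordinary Lagrangian, the residual is $w=-a^2\mu$. Close the loop in continuous time by $\mu=H(s)w$.

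The compensators of [4] have a simple pole at the origin, so the closed loop has a pole of order $a^2$. The choice $H(s)=1/s^2$ moves the poles to $\pm ia$. This is the accelerated time scale, but the phase margin is zero. The usual remedy, $H(s)=1/(s(s+\omega))$, gives a decay rate of order $a$ only if $\omega$ is of order $a$.

Instead, let $\dot\zeta=w$ and $\dot\mu=h$, where $h$ integrates $3w$ but is confined between $\zeta$ and $2\zeta$. Start with $\zeta=h=0$ and $\mu<0$. Along the trajectory,
$$
h\,d\zeta=-d(a^2\mu^2/2).
$$
While $\zeta$ rises to its peak $Z$, we have $h=2\zeta$, and the element absorbs the energy $Z^2$. On the way down, $h=3\zeta-Z$ until $\zeta=Z/2$, and then $h=\zeta$. The element returns only $\frac34Z^2$. Every swing therefore multiplies $\mu^2$ by $3/4$, and by time scaling its duration is proportional to $1/a$. The accelerated rate appears without any knowledge of $a$.

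### 3.2 Dynamics with a sector-projected integrator

Fix $\eta=\rho/200$. Choose any $x_{-1},\nu_0,h_{-1}$ and any $\zeta_{-1}\in\mathcal V$, for instance $\zeta_{-1}=h_{-1}=0$. At step $k\ge0$, the *primal block* returns a point $x_k$ with
$$
\mathcal L(x_k,\nu_k)-D(\nu_k)\le\tfrac15\big(\mathcal L(x_{k-1},\nu_k)-D(\nu_k)\big), \tag{4}
$$
and outputs $w_k=w(x_k,\nu_k)$. The *dual block* is
$$
\begin{aligned}
\zeta_k&=\zeta_{k-1}+w_k,\\
h_k&=\operatorname{med}\{\zeta_k,\ 2\zeta_k,\ h_{k-1}+3w_k\},\\
\nu_{k+1}&=\nu_k+\eta\,(h_k+8w_k).
\end{aligned} \tag{5}
$$
The term $8w_k$ is the usual integral action on the multipliers, and plays the role of the gradient correction in Nesterov's method. The term $h_k$ is the element of Section 3.1. Note that $\zeta_k\in\mathcal V$ for all $k$.

**Remark 1.** Each component of (5) uses only its own residual. Condition (4) need not be tested. It holds for exact minimization, and Corollary 3 ensures it by a fixed number of gradient steps.

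### 3.3 Passivity analysis

In [4], residuals are paired with multiplier errors, and a double integrator is not passive for that pairing. We pair them with multiplier *increments*. Write $\Delta z_k=z_k-z_{k-1}$ for any sequence, and let $y_k=2w_k-w_{k-1}$.

For the primal block, define
$$
\delta_k=\mathcal L(x_k,\nu_k)-D(\nu_k),\qquad U_k=G(\nu_k)+\delta_k.
$$
This block is passive from $\Delta\nu_k$ to $-y_k$, with an excess.

**Lemma 1.** For $k\ge0$ we have $\rho\|w_k\|^2\le4U_k$. If (4) holds at step $k\ge1$, then
$$
\Delta U_k\le-y_k^\top\Delta\nu_k-\delta_k-\frac\rho{24}\|\Delta w_k\|^2.
$$

*Proof.* See Appendix A.1. $\square$

For the dual block, let $p_k=3\zeta_k-h_k$. By (5),
$$
p_k=\operatorname{med}\{\zeta_k,\,2\zeta_k,\,p_{k-1}\}. \tag{6}
$$
This is a multiplicative version of the play operator [19]. Let $\psi_k=p_k|p_k|$, componentwise, and define
$$
S_k=\tfrac32\|\zeta_k\|^2-\zeta_k^\top p_k+\tfrac38\|p_k\|^2+h_k^\top w_k+2\|w_k\|^2,
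$$
$$
d_k=\tfrac18\|\Delta\psi_k\|_1+\|w_k\|^2+\|w_{k-1}\|^2.
$$

**Lemma 2.** For every input sequence, (5) satisfies
$$
\tfrac13\|\zeta_k\|^2\le S_k\le\tfrac32\|\zeta_k\|^2+4\|w_k\|^2\qquad(k\ge0), \tag{7}
$$
$$
\eta\,\Delta S_k\le y_k^\top\Delta\nu_k+8\eta\|\Delta w_k\|^2-\eta d_k\qquad(k\ge1).
$$

*Proof.* See Appendix A.2. $\square$

The excess of the primal block covers the shortage of the dual block.

**Lemma 3.** Along (4)–(5), the function $V_k=U_k+\eta S_k$ satisfies
$$
V_k+\delta_k+\eta d_k\le V_{k-1}\qquad(k\ge1). \tag{8}
$$
If $\zeta_{-1}=0$, then $V_0\le2U_0$.

*Proof.* Add Lemmas 1 and 2 and use $8\eta=\rho/25$. If $\zeta_0=w_0$, then (7) gives $\eta S_0\le\frac{11}2\eta\|w_0\|^2\le U_0$. $\square$

## 4 Convergence analysis

The dissipation $d_k$ contains $\|\Delta\psi_k\|_1$ to the first power. Its sum therefore controls the total change of $\psi$ over a window, however long the window is. If little is dissipated, the multipliers keep moving in roughly one direction, and inside a bounded set such motion must be slow. The next lemma makes this quantitative. It concerns the dual block alone.

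**Lemma 4.** Drive (5) by any inputs in $\mathcal V$. Let $k\ge0$, $T\ge1$ and $\Theta=\eta\sum_{j=k+1}^{k+T}d_j$. Let $\bar\nu$ and $R$ be such that $\Pi\nu_k$, $\Pi\nu_{k+T}$ and $\Pi\bar\nu$ are within distance $R$ of one another. Then
$$
\frac1T\sum_{j=k+1}^{k+T}\Big(w_j^\top(\bar\nu-\nu_j)+\eta S_j\Big)\le3400\,\Theta+\frac{90R^2}{\eta T^2}. \tag{9}
$$

*Proof.* See Appendix A.3. $\square$

**Theorem 1.** Under Assumption 1, every trajectory of (4)–(5) has the following properties.

(i) If $V_k\le e$ with $e>0$, then $V_{k+K}\le e/2$ for some $K\le C\,R(e)/\sqrt{\rho e}$.

(ii) For all $k\ge1$,
$$
V_k\le\frac{C\,R(V_0)^2}{\rho k^2}.
$$

(iii) Suppose that, for some $\nu^*$ and $\sigma>0$, we have $G(\nu)\ge\frac\sigma2\|\Pi(\nu-\nu^*)\|^2$ whenever $G(\nu)\le V_0$. Then
$$
V_k\le2V_0\exp\big(-k\sqrt{\rho\sigma}/C\big).
$$

*Proof.* We have $U_j=f^*-\mathcal L(x_j,\nu_j)+2\delta_j$. Hence (3) gives, for every $\bar\nu$,
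$$
V_j\le w_j^\top(\bar\nu-\nu_j)+\eta S_j+2\delta_j+G(\bar\nu). \tag{10}
$$

Suppose $V_k\le e$. By (8), $V$ is nonincreasing, so $G(\nu_j)\le e$ for all $j\ge k$. Also,
$$
\Theta+\sum_{j=k+1}^{k+T}\delta_j\le V_k-V_{k+T}.
$$
Average (10) over the window with $\bar\nu=\nu^*$, and apply (9). This gives
$$
V_{k+T}\le3400\,(V_k-V_{k+T})+\frac{90R(e)^2}{\eta T^2}. \tag{11}
$$

Take $T=\lceil19R(e)/\sqrt{\eta e}\,\rceil$, so that the last term is at most $e/4$. By Fact 1, $T\le20R(e)/\sqrt{\eta e}$. If $V_{k+6800T}>e/2$, then (11) shows that $V$ drops by more than $e/13600$ in each of 6800 consecutive windows. The total drop exceeds $e/2$, a contradiction. This proves (i).

For (ii), assume $V_k>0$ and put $e_j=2^{-j}V_0$. By (i), the level $e_J$ is reached within
$$
C\sum_{j<J}\frac{R(V_0)}{\sqrt{\rho e_j}}\le\frac{3C\,R(V_0)}{\sqrt{\rho e_J}}
$$
steps. Choose $J$ with $e_J<V_k\le2e_J$. Then $k$ is smaller than this bound, and (ii) follows.

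In (iii), $R(e)\le\sqrt{8e/\sigma}$ for $e\le V_0$. Thus each halving takes at most $C/\sqrt{\rho\sigma}$ steps. $\square$

The function $R$ does not appear in the dynamics, so they also adapt to intermediate growth. For example, if $R(e)=O(e^{1/q})$ with $q>2$, the same summation gives $V_k=O(k^{-2q/(q-2)})$.

We next pass to the primal variable, still without strict convexity. Let
$$
\operatorname{err}(x)=|f(x)-f^*|+\big\|(Ax-b,\ \max\{g(x),0\})\big\|.
$$

**Corollary 1.** We have $\operatorname{err}(x_k)=O(\sqrt{V_k})$. The averages $\bar x_k=\frac1k\sum_{j=k+1}^{2k}x_j$ satisfy $\operatorname{err}(\bar x_k)=O(1/k^2)$.

*Proof.* The constraint violation of $x_k$ is at most $\|w_k\|\le2\sqrt{V_k/\rho}$. Moreover, $|\mathcal L(x_k,\nu_k)-f^*|\le U_k$, and $\Pi\nu_k$ is bounded. The definition of $\mathcal L$ now gives the first claim.

By convexity, the violation of $\bar x_k$ is at most $\|\bar w\|$, where $\bar w=(\zeta_{2k}-\zeta_k)/k$. This is $O(1/k^2)$ by (7) and Theorem 1(ii). For $j>k$,
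$$
f(x_j)\le\mathcal L(x_j,\nu_j)-\nu_j^\top w_j\le f^*+V_k-w_j^\top\nu^*+w_j^\top(\nu^*-\nu_j).
$$
Average and apply (9) with $T=k$ and $\Theta\le V_k$. We obtain $f(\bar x_k)\le f^*+O(1/k^2)$. The KKT conditions give $f(\bar x_k)\ge f^*-\|\nu^*\|\|\bar w\|$. $\square$

The dual block is also a minimization method in its own right.

**Corollary 2.** Let $\phi$ be $\alpha$-strongly convex and $L$-smooth. Run (5) with $w_k=-\nabla\phi(\nu_k)$, $\eta=1/(200L)$ and $\zeta_{-1}=0$. Then
$$
\phi(\nu_k)-\min\phi\le4\big(\phi(\nu_0)-\min\phi\big)\exp\big(-k\sqrt{\alpha/L}\,/C\big).
$$

*Proof.* The conjugate $\phi^\star$ is finite and $1/L$-strongly convex. In (2), take $f=\phi^\star-\frac1{2L}\|\cdot\|^2$, $A=-I$, $b=0$, $m=0$ and $\rho=1/L$. Then $D=-\phi$, and exact minimization in (4) gives $w_k=-\nabla\phi(\nu_k)$. Apply Theorem 1(iii) with $\sigma=\alpha$, and use $V_0\le2U_0$. $\square$

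Our second theorem treats equality constraints and allows the cost to change with time. At step $k$, all quantities refer to the current cost $f_k$, whose constrained minimizer is $x_k^*$.

**Theorem 2.** Let $m=0$, and let $\gamma$ be the smallest nonzero eigenvalue of $A^\top A$. Suppose that, for every $k$:

- $f_k$ is convex;
- $f_k+\frac\rho2\|A\cdot-\,b\|^2$ is $\alpha$-strongly convex and $\bar L$-smooth;
- $f_{k+1}-f_k$ is $\beta$-Lipschitz.

Put $\tau=\sqrt{\bar L/(\rho\gamma)}$. Then (4)–(5) satisfy
$$
\|x_k-x_k^*\|\le C\sqrt{V_0/\alpha}\,\exp\Big(-\frac k{C\tau}\Big)+\frac{C\tau\beta}{\alpha}. \tag{12}
$$

*Proof.* Write $G_k$ for the function $G$ of the $k$-th problem. Since $x_k^*$ is feasible, $G_k(\nu)$ is the suboptimality of $x_k^*$ for $\mathcal L(\cdot,\nu)$. The gradient at that point is $A^\top(\nu-\nu_k^*)$. By (1),
$$
G_k(\nu)\ge\frac{\gamma}{2\bar L}\|\Pi(\nu-\nu_k^*)\|^2,\qquad\text{hence}\qquad R(e)^2\le8\rho\tau^2e. \tag{13}
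$$
Comparing $x_k$ and $x_k^*$ with the minimizer of $\mathcal L(\cdot,\nu_k)$ also gives
$$
\|x_k-x_k^*\|\le\sqrt{2\delta_k/\alpha}+\sqrt{2G_k(\nu_k)/\alpha}\le2\sqrt{V_k/\alpha}. \tag{14}
$$

We first bound the effect of one change of the cost. Let $F$ be $\alpha$-strongly convex with minimizer $\hat x$, let $\varphi$ be $\beta$-Lipschitz, and put $s=F(x)-F(\hat x)$. For every $x'$,
$$
\begin{aligned}
(F+\varphi)(x)-(F+\varphi)(x')
&\le s+\beta\|x-\hat x\|+\beta\|x'-\hat x\|-\tfrac\alpha2\|x'-\hat x\|^2\\
&\le\big(\sqrt s+\beta/\sqrt{2\alpha}\big)^2.
\end{aligned}
$$
Let $\omega=\beta/\sqrt\alpha$. Applied at $x_{j-1}$, this inequality shows that passing from $f_{j-1}$ to $f_j$ raises $\sqrt{\delta_{j-1}}$ by at most $\omega/\sqrt2$. Applied at the feasible point $x^*_{j-1}$, it gives
$$
\sqrt{G_j(\nu)}\le\sqrt{G_{j-1}(\nu)}+\omega/\sqrt2,
$$
and the same holds with the two indices exchanged. By the triangle inequality, re-evaluating $V_{j-1}$ with the new cost raises its square root by at most $\omega$. Lemmas 1 and 2, applied with the cost $f_j$, now yield
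$$
V_j+\delta_j+\eta d_j\le\big(\sqrt{V_{j-1}}+\omega\big)^2. \tag{15}
$$

Note that $\tau\ge1$. Set $T=\lceil760\tau\rceil$ and $e=(\sqrt{V_k}+2T\omega)^2$. For $k<j\le k+T$, (15) gives $\sqrt{V_j}\le\sqrt{V_k}+T\omega$ and
$$
V_j+\delta_j+\eta d_j\le V_{j-1}+2\omega\sqrt e.
$$
Consequently,
$$
\Theta+\sum_{j=k+1}^{k+T}\delta_j\le e-V_{k+T}+2T\omega\sqrt e,\qquad V_{k+T}\le V_j+2T\omega\sqrt e.
$$

Both $G_k(\nu_k)$ and $G_k(\nu_{k+T})$ are at most $e$. We may therefore apply (9) with $\bar\nu=\nu_k^*$ and $R=R(e)$. By (13), its last term is at most $e/4$. Also, $G_j(\nu_k^*)\le T^2\omega^2\le T\omega\sqrt e$. Averaging (10) gives
$$
V_{k+T}\le3400\big(e-V_{k+T}+2T\omega\sqrt e\big)+\frac e4+3T\omega\sqrt e.
$$
With $\theta^2=3400.25/3401<1$, this implies
$$
V_{k+T}\le\theta^2e+3T\omega\sqrt e\le(\theta\sqrt e+2T\omega)^2.
$$
Thus $\sqrt{V_{k+T}}\le\theta\sqrt{V_k}+4T\omega$. Iterate this inequality, use (15) between multiples of $T$, and apply (14). $\square$

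The primal block can be realized without an optimization solver.

**Corollary 3.** Let $m=0$ and $\|A\|\le1$. Let $f$ be $\alpha$-strongly convex and $L$-smooth, with $\kappa=L/\alpha$. Take $\rho=L$. Compute $x_k$ by $\lceil\sqrt{40\kappa}\,\rceil$ accelerated gradient steps on $\mathcal L(\cdot,\nu_k)$, starting from $x_{k-1}$. Then, for every $\varepsilon\in(0,1/2]$, the error stays below $\varepsilon\sqrt{V_0/\alpha}$ after
$$
C\sqrt{\kappa/\gamma}\,\log(1/\varepsilon)
$$
gradient evaluations and products with $A$ and $A^\top$. The algorithm depends on neither $\gamma$ nor $\varepsilon$.

*Proof.* For an $\bar L$-smooth convex function, $t$ accelerated steps from $x$ give suboptimality at most $2\bar L\|x-\hat x\|^2/(t+1)^2$ [21, Theorem 4.4]. Here $\bar L=2L$. By (1), the suboptimality is multiplied by at most $8\kappa/(t+1)^2\le1/5$, which is (4). Apply Theorem 2 with $\beta=0$ and $\tau=\sqrt{2/\gamma}$. $\square$

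Finally, let $N\ge2$ agents on a connected undirected graph minimize $\sum_i\phi_i(x^i)$ subject to $x^1=\dots=x^N$. The cost $\phi_i$ is $\alpha_i$-strongly convex and $L_i$-smooth. Put $\alpha=\min_i\alpha_i$ and $\kappa=\max_iL_i/\alpha$. Let $\gamma_{\rm net}$ be the spectral gap of the Laplacian with the Metropolis weights $1/(2\max\{\deg_i,\deg_j\})$.

Orient the edges arbitrarily, and define
$$
(Ax)^{ij}=\sqrt{c_{ij}}\,(x^i-x^j),\qquad c_{ij}=\tfrac12\min\{\alpha_i/\deg_i,\ \alpha_j/\deg_j\}.
$$
In each round, agent $i$ computes
$$
x_k^i=\arg\min_z\big\{\phi_i(z)+z^\top(A^\top\nu_k)^i\big\} \tag{16}
$$
and sends it to its neighbors. Both ends of each edge then run (5) on their part of $w_k=Ax_k$, with $\eta=1/200$ and zero initial states. The protocol contains no global constant of the problem.

**Corollary 4.** This protocol satisfies (12) with $\beta=0$ and
$$
\tau\le\sqrt{\kappa/\gamma_{\rm net}}\le N\sqrt{12\kappa}.
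$$
If the costs vary within the same classes, and the total cost changes by a $\beta$-Lipschitz function in each round, then (12) holds with that $\beta$.

*Proof.* We have $\|Ax\|^2\le\sum_i\alpha_i\|x^i\|^2$. Hence
$$
f(x)=\sum_i\phi_i(x^i)-\tfrac12\|Ax\|^2
$$
is convex, and it agrees with the original cost on $\ker A$. Its augmented Lagrangian with $\rho=1$ is minimized exactly by (16). Theorem 2 applies with $\bar L=\max_iL_i$ and $\gamma\ge\alpha\gamma_{\rm net}$.

The last inequality is a standard path estimate. A unit vector orthogonal to $\mathbf 1$ has two entries that differ by at least $N^{-1/2}$. The degrees along a shortest path between them sum to at most $3N$, so the reciprocal Metropolis weights on this path sum to at most $12N$. The Cauchy–Schwarz inequality gives $\gamma_{\rm net}\ge1/(12N^2)$. $\square$

If the agents share bounds on $\alpha$ and $L$, they can avoid (16). The Metropolis weights give $\|A\|\le1$, and Corollary 3 yields the same communication complexity using gradients only.

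## 5 Relation to linear accelerated methods

Corollary 4 matches the order of the lower bound in [5], and the rate of the tuned dual method proposed there. Without the median, (5) is an undamped momentum method for the multipliers. Accelerated proximal methods [22] add damping by a schedule, and [5,6,7] choose it from $\gamma$. We show that no schedule can replace the median.

Call an algorithm *linear* if it starts from zero vectors and uses only linear combinations, gradient evaluations, and products with $A$ or $A^\top$. Its coefficients may depend on time, $\alpha$ and $L$, but not otherwise on the problem. Its memory is unrestricted. Scheduled momentum and scheduled restarts are included. Consider
$$
f(x)=\tfrac12\|x-\mathbf 1\|^2,\qquad A=\begin{bmatrix}1&0&0\\0&a&0\end{bmatrix},\qquad b=0,\qquad0<a\le1. \tag{17}
$$
Here $\kappa=1$, $\gamma=a^2$ and $x^*=(0,0,1)$.

**Proposition 1.** Let $x_k$ be the output of a linear algorithm after $k$ matrix products. There are no $B,c>0$ and no integer $q\ge0$ such that
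$$
\|x_k-x^*\|\le B\gamma^{-q}\exp(-ck\sqrt\gamma)
$$
for all $k$ and all problems (17).

*Proof.* We have $x_k=Q_k(A^\top A)\mathbf 1$, where $Q_k$ is a real polynomial of degree at most $k/2$ that does not depend on $a$. Suppose that the bound holds. Taking $a=1$ shows that $Q_k(0)\to1$.

The function $\Phi(t)=\sin^{2q}(t)\,Q_k(\sin^2t)$ is a trigonometric polynomial of degree at most $k+2q$. For real $t$, it satisfies $|\Phi(t)|\le B\exp(-ck|\sin t|)$. Apply the Poisson inequality to the bounded analytic function $\exp(i(k+2q)z)\Phi(z)$ in the upper half-plane, and use symmetry in the lower one. This gives
$$
\log|\Phi(z)|\le\log B+|\operatorname{Im}z|\Big(k+2q-\frac{ck}\pi\int_{\mathbb R}\frac{|\sin t|}{|t-z|^2}\,dt\Big).
$$
Let $|z|=t_0=\exp(-16\pi/c)$. On $[t_0,1]$ we have $\sin t\ge t/2$ and $|t-z|\le2t$, so the integral is at least $2\pi/c$. Therefore
$$
\log|\Phi(z)|\le\log B+(2q-k)|\operatorname{Im}z|.
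$$
Jensen's inequality for $\Phi(z)/z^{2q}$ on this circle yields
$$
\log|Q_k(0)|\le\log B-2q\log t_0+\frac{2t_0}{\pi}(2q-k).
$$
The right side tends to $-\infty$, a contradiction. $\square$

This obstruction is of the kind known for fast decreasing polynomials [23]. Arjevani and Shamir [24] prove a related limitation for oblivious gradient methods. In contrast, the nonlinear dynamics of Corollary 3 satisfy the bound with $q=0$.

If one accuracy is prescribed in advance, a linear algorithm can still reach it in the optimal order of steps by trying decreasing guesses of $\gamma$. Proposition 1 shows that such a search cannot give the optimal exponential rate. It also relies on a common starting time, whereas (12) applies anew from every state that the dynamics reach.

We illustrate this with average consensus, where $\phi_i(z)=\frac12(z-v^i)^2$ and (16) reads $x_k=v-A^\top\nu_k$. Let $\bar v$ be the mean of $v$. Corollary 4 gives
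$$
\|x_k-\bar v\mathbf 1\|\le C\exp\big(-k/(CN)\big)\,\|v-\bar v\mathbf 1\|
$$
on every connected graph. This is the linear-time guarantee of [8], without its bound on $N$.

If $v$ moves by at most $\beta$ per round, the asymptotic tracking error is at most $C\beta/\sqrt{\gamma_{\rm net}}\le CN\beta$. On a path this order cannot be improved. Changes in the first third of the path need about $N/3$ rounds to reach the last third, and meanwhile they can move the solution there by order $N\beta$.

**Remark 2.** The results have the following limits.

- The absolute constants are crude. The proof of Theorem 1(i) gives $C=2\times10^6$, whereas the example of Section 3.1 loses a quarter of its energy in each swing. We make no claim about practical speed.
- The function $R$ measures a diameter. Theorem 1(iii) therefore requires the multiplier to be unique modulo $\mathcal V^\perp$.
- Corollary 3 is optimal in communication. When $\gamma$ is known, fewer gradient evaluations suffice [6,7].

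## 6 Conclusion

We have shown that one sector-projected integrator per multiplier supplies the phase lead that a double integrator needs, at every frequency. The resulting primal-dual dynamics have a diagonal, time-invariant multiplier update and attain accelerated rates without spectral information. In distributed optimization they reach the optimal communication rate using local data only, and they track drifting costs. Linear compensators cannot attain this rate without being tuned to the spectrum.

## Appendix A. Proofs of the lemmas

### A.1 Proof of Lemma 1

We treat an inexact minimization as an affine majorant of $D$, as in [20,25]. If $\Lambda\ge D$ is affine with slope $w$, then
$$
\Lambda(\nu)-D(\nu)\ge\frac\rho2\|w-\nabla D(\nu)\|^2. \tag{18}
$$
Indeed, $\Lambda(\nu)+w^\top v\ge D(\nu)+\nabla D(\nu)^\top v-\|v\|^2/(2\rho)$ for all $v$, and we take $v=\rho(\nabla D(\nu)-w)$.

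Let $\ell_k=\mathcal L(x_k,\nu_k)$ and $\Lambda_k(\nu)=\ell_k+w_k^\top(\nu-\nu_k)$. By (3), $\Lambda_k\ge\mathcal L(x_k,\cdot)\ge D$. Apply (18) at $\nu_k$ to $\Lambda_k$ and to the constant $f^*$. This gives
$$
\rho\|w_k\|^2\le4\delta_k+4G(\nu_k)=4U_k.
$$

Now let $P=\Lambda_{k-1}(\nu_k)-\ell_k$. Condition (4) gives $5\delta_k\le P+\delta_k$, so $P\ge4\delta_k$. Applying (18) at $\nu_k$ to $\Lambda_{k-1}$ and $\Lambda_k$ yields
$$
\rho\|\Delta w_k\|^2\le4(P+\delta_k)+4\delta_k\le6P.
$$
The definition of $P$ and the inequality $\Lambda_k(\nu_{k-1})\ge D(\nu_{k-1})$ read
$$
w_{k-1}^\top\Delta\nu_k=P+\Delta\ell_k,\qquad w_k^\top\Delta\nu_k\le\Delta\ell_k+\delta_{k-1}.
$$
Thus $y_k^\top\Delta\nu_k\le\Delta\ell_k+2\delta_{k-1}-P$. Since $U_k=f^*-\ell_k+2\delta_k$, we conclude that
$$
\Delta U_k+y_k^\top\Delta\nu_k\le2\delta_k-P\le-\frac P2\le-\delta_k-\frac\rho{24}\|\Delta w_k\|^2.\qquad\square
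$$

### A.2 Proof of Lemma 2

It suffices to treat one component. Define
$$
W(\zeta,p)=\tfrac32\zeta^2-\zeta p+\tfrac38p^2=\tfrac56\zeta^2+\tfrac38\big(p-\tfrac43\zeta\big)^2.
$$
Both $p_k$ and $h_k$ lie between $\zeta_k$ and $2\zeta_k$. Hence $\frac56\zeta_k^2\le W(\zeta_k,p_k)\le\zeta_k^2$ and $|h_kw_k|\le\frac12\zeta_k^2+2w_k^2$. This proves (7).

Expanding the quadratic $W$ gives
$$
\begin{aligned}
W(\zeta_k,p_{k-1})-W(\zeta_{k-1},p_{k-1})&=h_{k-1}w_k+\tfrac32w_k^2,\\
W(\zeta_k,p_{k-1})-W(\zeta_k,p_k)&=\big(\zeta_k-\tfrac34p_k\big)\Delta p_k+\tfrac38(\Delta p_k)^2.
\end{aligned}
$$
By symmetry, assume $\zeta_k\ge0$. By (6), $\Delta p_k>0$ implies $p_k=\zeta_k$, and $\Delta p_k<0$ implies $p_k=2\zeta_k$. In all cases,
$$
\big(\zeta_k-\tfrac34p_k\big)\Delta p_k=\tfrac14|p_k||\Delta p_k|.
$$
Since $|\Delta\psi_k|\le2|p_k||\Delta p_k|+(\Delta p_k)^2$, it follows that
$$
W(\zeta_k,p_k)-W(\zeta_{k-1},p_{k-1})\le h_{k-1}w_k+\tfrac32w_k^2-\tfrac18|\Delta\psi_k|.
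$$

The median is monotone in its arguments, and $p_{k-1}=\operatorname{med}\{\zeta_{k-1},2\zeta_{k-1},p_{k-1}\}$. Therefore $w_k\Delta p_k\ge0$, and so $h_kw_k\le h_{k-1}w_k+3w_k^2$. Collecting terms,
$$
\Delta S_k\le h_{k-1}y_k+\tfrac{13}2w_k^2-2w_{k-1}^2-\tfrac18|\Delta\psi_k|.
$$
Finally, $w_{k-1}y_k=w_k^2-(\Delta w_k)^2$, so (5) gives
$$
h_{k-1}y_k=y_k\Delta\nu_k/\eta-8w_k^2+8(\Delta w_k)^2.
$$
Substitution proves the claim. $\square$

### A.3 Proof of Lemma 4

We first show that, for any two times $i,j\ge0$,
$$
\zeta_i^\top h_j\ge\tfrac12\|\zeta_i\|^2-\tfrac32\|\psi_i-\psi_j\|_1. \tag{19}
$$
Consider one component, and assume by symmetry that $\zeta_i\ge0$, so that $\zeta_i\le p_i$. If $\zeta_j\ge0$, then $h_j\ge p_j/2\ge0$, and
$$
\zeta_ip_j\ge\zeta_i^2-p_i\max\{p_i-p_j,0\}\ge\zeta_i^2-|\psi_i-\psi_j|.
$$
If $\zeta_j<0$, then $|\psi_i-\psi_j|\ge\zeta_i^2+\zeta_j^2$, and
$$
\zeta_ih_j\ge-2\zeta_i|\zeta_j|\ge-\zeta_i^2-\zeta_j^2.
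$$
Both cases imply (19).

For $i,j\in[k,k+T]$, the definition of $\Theta$ gives
$$
\eta\|\psi_i-\psi_j\|_1\le8\Theta,\qquad\eta\|w_j\|^2\le\Theta.
$$
Let $Z=\|\zeta_i\|$ be the largest value of $\|\zeta_j\|$ on this window, and let $X=R^2/(\eta T^2)$. Using (19) and $8Z\|w_j\|\le\frac14Z^2+64\|w_j\|^2$, we obtain
$$
\zeta_i^\top(\nu_{j+1}-\nu_j)\ge\tfrac14\eta Z^2-76\,\Theta.
$$
Average over $j=k,\dots,k+T-1$. Since $\zeta_i\in\mathcal V$, the average of the left side is at most $ZR/T\le\frac18\eta Z^2+2X$. Hence
$$
\eta Z^2\le608\,\Theta+16X. \tag{20}
$$

Summation by parts, the discrete form of the virial identity, gives
$$
\sum_{j=k+1}^{k+T}w_j^\top(\bar\nu-\nu_j)
=\zeta_{k+T}^\top(\bar\nu-\nu_{k+T})-\zeta_k^\top(\bar\nu-\nu_k)+\sum_{j=k}^{k+T-1}\zeta_j^\top(\nu_{j+1}-\nu_j).
$$
After division by $T$, the two boundary terms total at most $2ZR/T\le\eta Z^2+X$. Each term of the last sum is at most
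$$
2\eta Z^2+8\eta Z\|w_j\|\le3\eta Z^2+16\,\Theta.
$$
By (7), $\eta S_j\le\frac32\eta Z^2+4\Theta$. The left side of (9) is therefore at most $\frac{11}2\eta Z^2+20\,\Theta+X$. By (20), this is at most $3364\,\Theta+89X$. $\square$
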